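# Which Ranking Measures Can Be Boosted? A Zero–Half–One Law for Query Re-weighting

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper asks when weak rankers can be boosted into a strong ranker by re-weighting whole queries, as AdaRank does. AdaRank accepts any performance measure, but no weak-to-strong theorem is known for it. Suppose that, under every weighting, the weak learner ranks a fraction $p$ of the queries almost perfectly. The *threshold* of a measure is the infimum of the $p$ from which almost perfect overall performance can be guaranteed, for lists of any length with many relevant documents. We prove that the threshold is 0, 1/2 or 1 for every monotone measure that changes little when a small fraction of the relevant documents is misplaced, and we give a criterion that decides among the three. NDCG has threshold 0, and MAP has threshold 1/2. A separate argument gives threshold 1 for MRR, WTA, Precision@$k$ and NDCG@$k$. For all these measures we also determine the best limiting performance at every $p$. For NDCG it is attained by a linear combination of the reciprocal ranks of the weak rankers.

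**Categories and Subject Descriptors:** H.3.3 [Information Search and Retrieval]: Retrieval models

**General Terms:** Algorithms, Theory

**Keywords:** Learning to rank, Boosting, Performance measures, Rank fusion

## 1. INTRODUCTION

In document retrieval, a ranking model is judged query by query, with measures such as MAP (Mean Average Precision) and NDCG (Normalized Discounted Cumulative Gain). Xu and Li [14] proposed that boosting should work at the same level. Their algorithm, AdaRank, keeps one weight per query, selects weak rankers by the measure itself, and combines them linearly.

In classification, boosting rests on the theorem that weak learning implies strong learning [12]. The analysis of AdaRank does not supply a counterpart. Its bound contains terms that compare the combined ranker with its components, and nothing controls these terms. The bound also cannot exceed $1-1/e$, since its proof passes through the loss $e^{-E}\ge 1/e$. It has thus remained unclear which measures can be boosted in this way.

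In this paper we answer that question for binary relevance. We first observe that a guarantee on *mean* performance, the quantity AdaRank's weak learner maximizes, cannot be appreciably improved. What can be boosted is the *success rate*, the fraction of queries ranked well. Our main theorem shows that a broad class of measures, linear or not, admits only three behaviors:

- Any positive success rate suffices. This is the case for NDCG.
- Success on a strict majority of queries is necessary and sufficient. This is the case for MAP.
- No success rate below one suffices.

Moreover, two simple ways of combining rankers, interleaving and consensus, account for all boosting to near-perfect performance. If they do not suffice for a measure, no combination rule does.

Section 2 reviews related work. Section 3 gives the framework, the algorithm and the main theorem. Section 4 gives sharp results for the usual IR measures, and Section 5 concludes. Proofs are in the appendix.

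## 2. RELATED WORK

### 2.1 Information Retrieval

RankBoost [6] re-weights document pairs, so it can direct the weak learner to particular mistakes inside a list. AdaRank [14] gives up this ability in exchange for using the measure directly. We study the latter setting.

Reciprocal rank fusion was introduced on empirical grounds by Cormack et al. [4]. We use it without their additive offset and prove it asymptotically optimal for NDCG [9]. Wang et al. [13] showed that NDCG tends to one for every ranker when documents are sampled from a fixed distribution. The slow decay of the discount also drives our result for NDCG. Our lists may be arbitrarily long relative to the number of relevant documents, however, so a ranker can have NDCG near zero.

### 2.2 Machine Learning

Our weight update is that of Hedge [7]. Boosting a success indicator in place of a real-valued loss is a known device in regression; see Kégl [10]. Brukhim et al. [3] identified the thresholds $1/L$ of multiclass boosting.

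The closest work is that of Bressan et al. [2]. For a fixed finite cost matrix, they express the boosting thresholds as values of zero-sum games. Our Lemma 1 adapts their reduction. Their theory does not say which thresholds survive when lists grow without bound and weak rankers are only approximately correct, which is the subject of this paper.

Makhija and Saket [11] prove that re-weighting bags cannot boost learning from aggregate labels. Hanneke et al. [8] study learning with a bounded number of correct answers, which corresponds to WTA (Winner Takes All), and use a Helly property of small sets. The induction in Step 1 of Appendix C is the classical one for near-unanimity operations [1].

## 3. OUR METHOD: BOOSTING THE SUCCESS RATE

### 3.1 General Framework

A query has a finite list of documents, of any length. Its *label* is a set $R$ of $r$ relevant documents. A ranking $\pi$ gives document $d$ the position $\pi(d)$. The *pattern* of the ranking is $X=\pi(R)=\{x_1<\dots<x_r\}$. We write $c_X(k)$ for the number of $x_j\le k$, and $2X$ for $\{2x_1,\dots,2x_r\}$.

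A performance measure is a function $E(\pi,R)=E(X)\in[0,1]$ with $E(\{1,\dots,r\})=1$. For example,

$$\mathrm{AP}(X)=\frac1r\sum_{j=1}^r\frac{j}{x_j},\qquad \mathrm{NDCG}(X)=\frac1{W(r)}\sum_{j=1}^r D(x_j),$$

where $D(x)=1/\log_2(1+x)$ and $W(k)=\sum_{i\le k}D(i)$.

We call $E$ **regular** if there is a nondecreasing function $\omega$, with $\omega(0)=0$ and $\omega(\delta)\to0$ as $\delta\to0$, such that for all $r$ and all patterns $X,Y$ of size $r$,

$$c_Y\ge c_X-\delta r\ \text{ everywhere}\quad\Longrightarrow\quad E(Y)\ge E(X)-\omega(\delta). \tag{1}$$

Thus moving relevant documents up never hurts, and misplacing a small fraction of them costs little.

AP and NDCG are regular with $\omega(\delta)=O(\delta\ln(e/\delta))$. Indeed, with $t=\lfloor\delta r\rfloor$, the hypothesis of (1) gives $y_j\le x_{j+t}$. The loss is then at most $\frac1r\sum_j\min(1,t/j)$ for AP and $W(t)/W(r)$ for NDCG.

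A *weak learner* receives weights on the training queries and returns a ranker from a finite set $\mathcal H$, such as a set of features. A *booster* sees $m$ independent labeled queries and calls the weak learner with any weights it likes. It then ranks a new query using only the outputs of the returned rankers on that query. The combination rule is arbitrary and may be randomized.

The first observation is that mean performance is the wrong assumption.

**PROPOSITION 1.** *Let $E$ be regular. Let $\theta\le1$ be at least the expected performance of a random ranking on some list with $r$ relevant documents. There is an instance in which AdaRank's weak learner has weighted mean performance at least $\theta$ under all weights, but no booster has expected test performance above $\theta+\omega(1/r)$.*

We therefore say that a ranker *succeeds* on a query if its performance there is at least $\tau$. A weak learner is **$(p,\tau)$-weak** if, under all weights, its ranker succeeds on queries of total weight at least $p$. Nothing is assumed about the other queries, so its mean performance may be as low as $p\tau$.

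Let $B_r(p,\tau)$ be the supremum of the expected test performance that a booster can guarantee as $m\to\infty$, over all such learners and all distributions of queries with $r$ relevant documents. Let $B(p,\tau)$ be the same quantity when $r$ is unrestricted and varies between queries.

We say that $E$ is *boostable from $p$* if $B_r(p,\tau)\to1$ as $r\to\infty$ and $\tau\to1$ jointly. The **threshold** of $E$ is the infimum of these $p$. Every measure is boostable from $p=1$.

**Table 1: Main notation.**

| Notation | Meaning |
|---|---|
| $R$, $r$ | Relevant documents and their number |
| $X$, $c_X$ | Their positions and its counting function |
| $p$, $\tau$ | Success rate and success level |
| $\mu$ | A distribution over rankings of one list |
| $B_r(p,\tau)$ | Best guarantee of any booster |
| $H_k$ | The harmonic number $\sum_{i\le k}1/i$ |

### 3.2 Algorithm

The algorithm is shown in Figure 1. Its loop turns success on a fraction of the queries into success of a fraction of the rankers on every query.

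> **Input:** training queries $q_1,\dots,q_m$; parameters $E,p,\tau$ and $\beta\in(0,1)$.
>
> Set $P_1(i)=1/m$ and $T=\lceil 2\ln m/(p\beta^2)\rceil$.
>
> **For** $t=1,\dots,T$:
> - Obtain $h_t$ from the weak learner with weights $P_t$.
> - Set $s_t(i)=1$ if $h_t$ succeeds on $q_i$, and $s_t(i)=0$ otherwise.
> - Set $P_{t+1}(i)\propto P_t(i)e^{-\beta s_t(i)}$.
>
> **Output:** on a new query, let $\mu$ be uniform over the rankings given by $h_1,\dots,h_T$, and fuse $\mu$ into one ranking.

**Figure 1: Boosting the success rate.**

To describe the best fusion, let $J(\mu)$ be the set of labels $R$ of size $r$ with $\mu\{\pi:E(\pi,R)\ge\tau\}\ge p$. Put

$$V_r(p,\tau)=\inf_\mu\ \max_{\sigma}\ \min_{R\in J(\mu)}\mathbb E\,E(\sigma,R), \tag{2}$$

where $\sigma$ ranges over random rankings and an empty minimum is one.

**LEMMA 1.** *Run Figure 1 with a $(p,\tau)$-weak learner. On every training query, at least a fraction $(1-\beta)p$ of $h_1,\dots,h_T$ succeed. With probability at least $1-\zeta$, the same holds on all test queries outside a set of probability $(T\ln|\mathcal H|+\ln(1/\zeta))/m$. For all $p'<p$,*

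$$V_r(p',\tau)\le B_r(p,\tau)\le V_r(p,\tau).$$

*The same holds for $B$, with labels of all sizes allowed in (2).*

### 3.3 Theoretical Analysis

Two quantities determine the threshold:

$$\mathrm{Slack}(r,\varepsilon)=\sup\{1-c_X(r)/r:\ |X|=r,\ E(X)\ge1-\varepsilon\},$$
$$\mathrm{Dil}(r,\varepsilon)=\sup\{1-E(2X):\ |X|=r,\ E(X)\ge1-\varepsilon\}.$$

Slack is the fraction of relevant documents that an almost perfect ranking may leave outside its top $r$. Dil is the loss of such a ranking after it is diluted with one irrelevant document per position.

**THEOREM 1 (Zero–half–one law).** *Let $E$ be regular, and take limits as $r\to\infty$ and $\varepsilon\to0$ jointly. The threshold of $E$ is*

- *$0$, if $\mathrm{Dil}\to0$;*
- *$1/2$, if $\min(\mathrm{Slack},\mathrm{Dil})\to0$ but $\mathrm{Dil}\not\to0$;*
- *$1$, in all other cases.*

The positive statements are natural. If dilution is harmless, we interleave several weak rankers, taking one document from each in turn. If there is no slack and $p>1/2$, all labels in $J(\mu)$ nearly coincide, and we put any one of them first.

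The main work is the third case. We show that if boosting is possible from any $p<1$, then a small amount of slack can be enlarged by a constant factor, repeatedly, until the measure tolerates dilution of the whole ranking.

Regularity cannot simply be dropped. Let $E$ be one when all relevant documents lie in the top $r+1$, and zero otherwise. If $p>2/3$, any three labels in $J(\mu)$ share a successful ranking, so the union of two distinct labels has size $r+1$ and contains all the others. At $p=2/3$, three labels with $r-1$ common documents defeat every fusion. This measure has threshold $2/3$.

### 3.4 Differences from AdaRank

First, the weak learner maximizes the weighted success rate in place of the weighted mean. With single features as weak rankers, the cost is the same. Second, the weights depend on the past weak rankers and not on the combined model. Third, the fusion uses positions and not raw scores. As in AdaRank, the lists and their labels are never altered.

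## 4. RESULTS FOR IR MEASURES

Table 2 summarizes this section. Throughout, $L=\lfloor1/p\rfloor$.

**Table 2: Thresholds and optimal limiting performance as $\tau\to1$.**

| Measure | Threshold | Optimal performance | Setting |
|---|---|---|---|
| NDCG | $0$ | $1$ | $r\to\infty$ |
| MAP | $1/2$ | $1/L$ | $r$ unrestricted |
| MRR | $1$ | $p\ln(1/p)/(1-p)$ | $r\to\infty$ |
| WTA, Precision@$k$, NDCG@$k$ | $1$ | $p$ | $r\to\infty$ |

### 4.1 NDCG

Since $D(x)-D(2x)\le D(x)^2$, dilution costs at most $\sum_{j\le r}D(j)^2/W(r)$, which tends to zero. The threshold is therefore $0$. The optimum is reached, at every success level, by the linear model

$$f(d)=\frac1T\sum_{t=1}^T\frac1{\pi_t(d)}, \tag{3}$$

where $\pi_t$ is the ranking given by $h_t$.

**THEOREM 2.** *There are absolute constants $K,r_0$ such that the following hold for all $r\ge r_0$ and $p,\tau\in(0,1]$.*

*(a) If a fraction $p$ of the rankers have NDCG at least $\tau$ on a query with $r$ relevant documents, then sorting by (3) gives*

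$$\mathrm{NDCG}\ \ge\ \Big(\tau-\frac{K\ln\ln r}{\ln r}\Big)\frac{\ln r}{\ln(r/p)}.$$

*(b) $B_r(p,\tau)\le\big(\tau+\frac{K}{\ln r}\big)\frac{\ln r}{\ln(r/p)}$.*

Thus, for fixed $p$, a total of $O(p^{-1}\ln m)$ rounds raises a mean of $p\tau$ to $\tau-o(1)$ on every training query and nearly every test query. The model (3) is deterministic and does not use $p$, $\tau$ or $r$.

### 4.2 MAP

Suppose that $x$ relevant documents lie outside the top $r$. Each has at least $x$ irrelevant documents above it, so

$$1-\mathrm{AP}\ge\frac xr\cdot\frac{x}{r+x}\ge\frac{x^2}{2r^2}. \tag{4}$$

Hence $\mathrm{Slack}\le\sqrt{2\varepsilon}$, while dilution halves AP. The threshold is $1/2$. We can also find the exact limit below the threshold, without knowing $r$.

**THEOREM 3.** *For MAP, $\lim_{\tau\to1}B(p,\tau)=1/L$. More precisely:*

*(a) Let $\eta=(L\sqrt{2\varepsilon})^{1/2}\in(0,1/2]$. For every $\mu$ there is one ranking with $\mathrm{AP}\ge(1-O(\eta\ln(1/\eta)))/L$ for all labels $R$, of all sizes, that satisfy $\mu\{\mathrm{AP}(\pi,R)\ge1-\varepsilon\}>1/(L+1)$.*

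*(b) $B(p,\tau)\le1/L$ for every $\tau$.*

### 4.3 Measures of the Top Positions

MRR (Mean Reciprocal Rank), WTA, Precision@$k$ and NDCG@$k$ are not regular, because a few documents decide their value. They can be treated directly.

**PROPOSITION 2.** *Fix $k$ and $p<1$. As $r\to\infty$ and $\tau\to1$, $B_r(p,\tau)$ tends to $p$ for WTA, Precision@$k$ and NDCG@$k$, and to $p\ln(1/p)/(1-p)$ for MRR.*

### 4.4 Discussions

Similar-looking measures can lie in different classes. Truncating NDCG moves its threshold from $0$ to $1$. By Theorem 1, recall at depth $r$ has threshold $1/2$, whereas recall at depth $2r$ has threshold $1$.

The convergence in Theorem 2 is slow, but the gain is visible for small $r$. For NDCG, $B_r(p,1)=W(Lr)/(L\,W(r))$. Indeed, $J(\mu)$ has at most $L$ labels, shuffling their union attains this value, and $L$ disjoint labels allow no more. With $r=10$, success rates of $0.5$ and $0.1$ yield NDCG of about $0.77$ and $0.46$.

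These are worst-case statements. They do not exclude larger gains on particular data, and we report no experiments.

## 5. CONCLUSION AND FUTURE WORK

We have classified the regular measures by whether query re-weighting can boost them. The threshold is always $0$, $1/2$ or $1$. We have also found the optimal limiting guarantee for each measure named in the AdaRank paper.

Open problems include graded relevance, the value of $B(p,\tau)$ for MAP at fixed $\tau<1$, and an empirical study of Figure 1 with the model (3).

## APPENDIX

We repeatedly use the following fact. Interleaving $t$ rankings, skipping repeats, places each document at most $t$ times as deep as it is in any one of them.

### A. Proofs of Proposition 1 and Lemma 1

**Proposition 1.** On the given list, fix $j$ documents and let the label be uniform among the $r$-sets containing them. Putting these documents first and shuffling the rest gives the same expected performance $v_j$ on every such label. No ranking does better on the uniform label, since moving a surely relevant document up never hurts and the other documents are symmetric.

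We have $v_0\le\theta\le v_r=1$. The random patterns for $j$ and $j+1$ can be coupled to differ in at most one document: if position $j+1$ is not relevant, move a uniformly chosen later relevant document there. By (1), $v_{j+1}\le v_j+\omega(1/r)$. So some $v_j$ lies in $[\theta,\theta+\omega(1/r)]$.

Give all queries the same features, one for each outcome of the shuffle, and independent uniform labels. Under any weights the features average $v_j$, so the best has at least $v_j$. A booster's test ranking is independent of the test label, so its expected performance is at most $v_j$. ∎

**Lemma 1.** Let $S_t(i)=\sum_{u\le t}s_u(i)$ and $Z_t=\sum_ie^{-\beta S_t(i)}$. The weak learning assumption gives

$$Z_t\le Z_{t-1}\big(1-p(1-e^{-\beta})\big)\le Z_{t-1}e^{-p(\beta-\beta^2/2)}.$$

Since $Z_0=m$ and $e^{-\beta S_T(i)}\le Z_T$, we obtain

$$\frac{S_T(i)}{T}\ge p\Big(1-\frac\beta2\Big)-\frac{\ln m}{\beta T}\ge(1-\beta)p.$$

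A fixed sequence of rankers that violates this property on a random query with probability above $\xi$ satisfies it on all training queries with probability at most $e^{-\xi m}$. A union bound over the $|\mathcal H|^T$ sequences gives the test statement. Choosing $(1-\beta)p\ge p'$ and using the maximizer in (2) gives $B_r(p,\tau)\ge V_r(p',\tau)$.

Conversely, fix $\mu$ with $J(\mu)\neq\emptyset$. By the minimax theorem, some distribution on $J(\mu)$ holds every ranking to the max–min value in (2). Draw the labels from this distribution, and give all queries the same features, one for each ranking in the support of $\mu$. Under any weights, the $\mu$-average success rate is at least $p$, so choosing the best feature is a $(p,\tau)$-weak learner. The test ranking is again independent of the test label. Neither direction uses that the labels have equal sizes. ∎

### B. Proof of Theorem 1: The First Two Cases

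Assume $\min(\mathrm{Slack},\mathrm{Dil})\to0$, and let $p>1/2$. We show that $V_r(p,1-\varepsilon)\to1$. Every sequence $(r,\varepsilon)\to(\infty,0)$ has a subsequence of one of the following two kinds, so it suffices to treat these.

*Slack tends to zero.* Any two labels in $J(\mu)$ share a successful ranking, and each has all but $o(r)$ of its documents in that ranking's top $r$. So they differ in $o(r)$ documents. Put any one label first. By (1), the performance tends to one uniformly over $J(\mu)$.

*Slack is bounded away from zero.* Slack is nondecreasing in $\varepsilon$. Hence the assumption gives $\mathrm{Dil}(r,\varepsilon')\to0$ whenever $\varepsilon\le\varepsilon'\to0$. Set $\varepsilon_0=\varepsilon$ and $\varepsilon_{t+1}=\max(\varepsilon_t,\mathrm{Dil}(r,\varepsilon_t))$. For each fixed $t$ we have $\varepsilon_t\to0$, and $E(X)\ge1-\varepsilon$ implies $E(2^tX)\ge1-\varepsilon_t$. Interleave $2^t$ independent draws from $\mu$. For every label in $J(\mu)$, the expected performance is at least

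$$\big(1-(1-p)^{2^t}\big)(1-\varepsilon_t).$$

Taking the limit along the sequence, and then $t\to\infty$, gives one.

By Lemma 1 the threshold is at most $1/2$. If $\mathrm{Dil}\to0$, the interleaving argument applies to every sequence and every $p>0$, so the threshold is $0$.

Suppose instead that Dil stays above a positive constant along some sequence $(r,\varepsilon)\to(\infty,0)$. Take two disjoint labels, and let $\mu$ be uniform on two rankings, one perfect for each. If $E$ were boostable from $1/2$, some ranking would have performance at least $1-\varepsilon'$ on both labels, with $\varepsilon\le\varepsilon'\to0$. One label has at most $r/2$ documents in its top $r$, so $\mathrm{Slack}(r,\varepsilon')\ge1/2$. Since $\mathrm{Dil}(r,\varepsilon')\ge\mathrm{Dil}(r,\varepsilon)$, this contradicts the assumption. The threshold is therefore $1/2$. ∎

### C. Proof of Theorem 1: The Third Case

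Suppose that $\min(\mathrm{Slack},\mathrm{Dil})\not\to0$. Then there are $s_0>0$, infinitely many values of $r$, and patterns $X,Y$ depending on $r$, such that

$$E(X)\to1,\quad E(2X)\le1-s_0,\qquad E(Y)\to1,\quad c_Y(r)\le(1-s_0)r. \tag{5}$$

All limits below are along these values of $r$. Assume that the threshold is below one. By Lemma 1, there is an integer $a\ge2$ with

$$V_r\big(a/(a+1),\,1-\varepsilon_r\big)\to1\quad\text{whenever }\varepsilon_r\to0. \tag{6}$$

We will deduce $E(2X)\to1$, contradicting (5).

**Step 1: From $a$ labels to any fixed number.** Fix $b$. For each $r$, let $R_1,\dots,R_b$ be random labels on a common list. Call $I\subseteq\{1,\dots,b\}$ *served* if there are deterministic rankings $\sigma_r$ with $\mathbb E\,E(\sigma_r,R_j)\to1$ for all $j\in I$.

*Claim: if all sets of size $a$ are served, then all sets are served.*

We use induction on $|I|>a$. Choose distinct $j_0,\dots,j_a\in I$, and rankings serving each $I\setminus\{j_t\}$. Let $\mu$ be uniform on these $a+1$ rankings. Each $j\in I$ is served by at least $a$ of them. By Markov's inequality, if $\varepsilon_r\to0$ slowly enough, each $R_j$ with $j\in I$ lies in $J(\mu)$, for the parameters in (6), with probability tending to one.

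By (6), some random ranking has expected performance tending to one on all these labels. Fix an outcome of it that maximizes the average over $j\in I$. As $E\le1$ and $|I|$ is fixed, this outcome serves $I$.

**Step 2: A family of counting functions.** Call a function $C$, depending on $r$, *attained* if for every $\eta>0$ there are patterns $Q$ with $E(Q)\to1$ and $c_Q\le C+\eta r$ for all large $r$. By (1), if $C$ is attained, then the performance of patterns with counting function at least $C-1$ tends to one uniformly.

Fix $\delta\in(0,1/3)$ and define

$$\nu=\min\{r,\ c_X(4ar)+\lceil\delta r\rceil\},\qquad F(k)=\#\{i>\nu:x_i\le k\}.$$

Note that $x_i>4ar$ for $i>\nu$. For $s>0$ and an integer $u\ge2$, put

$$N_{s,u}(k)=\min\Big\{k,\ g+\frac{k-g}{u},\ \nu\Big\},\qquad g=\max(0,\nu-sr).$$

This describes $\nu$ relevant documents, of which $g$ come first and the rest follow at density $1/u$.

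*Claim: $N_{s,a}+F$ is attained for $s=\min(\delta,s_0/a)$.*

For those $r$ with $\nu<r$, take $Q=X$. If $k\le4ar$, then $c_X(k)\le\min(k,\nu-\delta r)\le N_{s,a}(k)$. If $k>4ar$, then $N_{s,a}(k)=\nu$ and $c_X(k)\le\nu+F(k)$.

For those $r$ with $\nu=r$, take $Q=Y$. If $k\ge g+asr$, then $N_{s,a}(k)=r$. Otherwise $k<g+s_0r$, and (5) gives $c_Y(k)\le\max(r,k)-s_0r\le g$. Hence $c_Y(k)\le\min(k,g)\le N_{s,a}(k)$.

**Step 3: Enlarging the slack.**

*Claim: if $N_{s,a}+F$ is attained, then for every integer $u\ge2$ so is*

$$C(k)=N_{s',u}(k)+F(k/2),\qquad s'=\frac{s}{1-u^{1-a}}.$$

Fix a large $b\ge a$. Let $z$ be the largest multiple of $u^{b-1}$ not exceeding $\min(\nu,s'r)$. Build a list with three parts:

- A *core* of $\nu-z$ documents.
- A set $Z$ of $uz$ documents tagged with vectors in $\{1,\dots,u\}^b$, each vector occurring equally often. Let $Z_j$ consist of the documents whose $j$-th coordinate is $1$.
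- For each $j\le b$ and $\nu<i\le r$, a separate *pool* $(j,i)$ of $\lfloor x_i/(2ar)\rfloor$ documents.

The label $R_j$ consists of the core, $Z_j$, and one uniformly random document from each pool $(j,i)$. Since $|Z_j|=z$, it has size $r$.

*Any $a$ labels are served.* First list the core and the $zu^{1-a}$ documents common to their sets $Z_j$. This head has length $\nu-z(1-u^{1-a})\ge\max(0,\nu-sr)$. Next interleave the remaining parts of the $a$ sets $Z_j$. So far at most $ar$ positions are used. Then list the pools of these labels in increasing order of $i$, and finally everything else. Pool $(j,i)$ ends by position

$$ar+ar\cdot\frac{x_i}{2ar}\le x_i.$$

Each of the $a$ labels therefore always has counting function at least $N_{s,a}+F-1$, so they are served.

*A ranking that serves all labels must have a thin pattern.* By Step 1, one ranking $\sigma$ serves all $b$ labels. Choose $j$ uniformly and let $Q=\sigma(R_j)$. Then $\mathbb E\,E(Q)\to1$.

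Fix $k$. Suppose the top $k$ of $\sigma$ contains $t$ core documents and the subset $A$ of $Z$. From $t\le\nu-z$, $|A|\le uz$ and $t+|A|\le k$ we get

$$t+|A|/u\le N_{s',u}(k)+O(1),$$

where $O(1)$ depends only on $u$ and $b$. The vectors $\mathbf 1_{Z_j}-1/u$ on $Z$ are orthogonal and have squared norm at most $|Z|$. Bessel's inequality gives

$$\sum_{j=1}^b\big(|A\cap Z_j|-|A|/u\big)^2\le|Z|^2.$$

So $|A\cap Z_j|$ deviates from $|A|/u$ by at most $ur/\sqrt b$ on average over $j$.

Pools with $x_i\le k/2$ contribute at most $F(k/2)$ to $c_Q(k)$. A document in any other pool is relevant with probability at most $4ar/(bx_i)\le8ar/(bk)$, so these pools contribute at most $8ar/b$ in expectation. Thus, for every $k$,

$$\mathbb E\,\big(c_Q(k)-C(k)\big)_+\le r\Big(\frac u{\sqrt b}+\frac{8a}b\Big)+O(1). \tag{7}$$

To make (7) uniform in $k$, fix an integer $M$. For $l=1,\dots,M+1$, let $k_l$ be the last position in the list with $C(k_l)<lr/M$, if one exists. Both $c_Q$ and $C$ are nondecreasing, and $0\le C\le r$. For any position $k$, the least $l$ with $C(k)<lr/M$ satisfies

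$$c_Q(k)-C(k)\le c_Q(k_l)-C(k_l)+r/M.$$

Consequently

$$\mathbb E\sup_k\big(c_Q(k)-C(k)\big)_+\le\frac rM+(M+1)\Big(r\Big(\frac u{\sqrt b}+\frac{8a}b\Big)+O(1)\Big).$$

Given $\eta$, choose $M$ and then $b$ so that the right side is at most $\eta r/2$ for large $r$. Then $c_Q\le C+\eta r$ with probability at least $1/2$. Some outcome in this event has $1-E(Q)\le2\,\mathbb E(1-E(Q))\to0$. This proves the claim.

**Step 4: Conclusion.** Since $F(k/2)\le F(k)$, Step 3 with $u=a$ can be repeated. Each repetition multiplies $s$ by the same factor greater than one. After finitely many repetitions, $s\ge1$ and $g=0$. One more application, with $u\ge8a/\delta$, shows that

$$C(k)=\min(k/u,\nu)+F(k/2)$$

is attained.

Now $c_{2X}(k)=\min(c_X(k/2),\nu)+F(k/2)$. If $k\ge8ar$, the first term is at least $\nu-\lceil\delta r\rceil$. If $k<8ar$, then $k/u\le\delta r$. In both cases $c_{2X}(k)\ge C(k)-\lceil\delta r\rceil$. By (1), $\liminf E(2X)\ge1-\omega(3\delta)$. As $\delta$ was arbitrary, $E(2X)\to1$, which contradicts (5). ∎

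### D. Proof of Theorem 2

**(a)** Let $\xi(d)\ge1$ be the harmonic mean of the positions of $d$ over the successful rankers. Then $f(d)\ge p/\xi(d)$. The function

$$x\mapsto D(1/x)=\ln2\int_0^1x^{1-t}(1+x)^t\,dt$$

is concave, being an integral of weighted geometric means. Jensen's inequality gives

$$\sum_{d\in R}D(\xi(d))\ge\tau W(r). \tag{8}$$

In any ranking, the reciprocal positions of $k$ documents sum to at most $H_k$. We use this twice.

First, let $\xi_0=r/\ln^3r$. The number $k$ of documents with $\xi(d)\le\xi_0$ satisfies $k\le\xi_0H_k$, so $k=O(r/\ln^2r)$. Since $W(r)\ge rD(r)$, removing these documents from (8) costs $O(W(r)/\ln r)$.

Second, let $d$ have $\xi=\xi(d)>\xi_0$ and position $k$ under (3). Then $p/\xi\le f(d)\le H_k/k$, that is, $k\le(\xi/p)H_k$. With $\lambda=\ln\ln r/\ln r$, this gives

$$\ln(1+k)\le(1+O(\lambda))\ln(\xi/p).$$

Also,

$$\frac{\ln(\xi/p)}{\ln\xi}\le\frac{\ln(\xi_0/p)}{\ln\xi_0}\le(1+O(\lambda))\frac{\ln(r/p)}{\ln r}.$$

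Therefore $D(k)\ge(1-O(\lambda))\,D(\xi)\,\ln r/\ln(r/p)$. Summing over these documents in $R$ and using (8) proves (a).

**(b)** Let $j$ be the least integer with $j\ge\sqrt r$ and $W(j)\ge\tau W(r)$. Take $L$ disjoint blocks of $j$ documents and a tail of $n$ documents. The label is a uniformly chosen block together with $r-j$ uniformly chosen tail documents. Let $\mu$ put a uniformly chosen block first. Every label has success probability at least $1/L\ge p$.

A block document is relevant with probability $1/L$. Under any ranking, the blocks contribute at most $W(Lj)/L$ to the expected numerator of NDCG. The tail contributes at most $rW(n)/n$, which tends to zero as $n\to\infty$. By Lemma 1,

$$B_r(p,\tau)\le\frac{W(j)}{W(r)}\cdot\frac{W(Lj)}{L\,W(j)}.$$

The first factor is at most $\tau+O(1/\ln r)$. By the standard estimate $W(k)=(1+O(1/\ln k))\,k/\log_2k$, the second is $(1+O(1/\ln r))\ln j/\ln(Lj)$. Finally, $\ln j/\ln(Lj)\le\ln r/\ln(Lr)$ and $L\ge1/(2p)$. ∎

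### E. Proof of Theorem 3

**(a)** Put $\delta=\sqrt{2\varepsilon}$, so that $\eta^2=L\delta$. Consider the labels in the statement, and say that two *meet* if they share a successful ranking. Among any $L+1$ labels, two meet. If $R$ and $S$ meet and $|R|\le|S|$, then (4) applied to their common ranking gives

$$|R\setminus S|\le\delta|R|+\delta|S|\le2\delta|S|. \tag{9}$$

Group the labels by size into the ranges $[(1+\eta)^i,(1+\eta)^{i+1})$. In each group choose a maximal family of labels no two of which meet, and call these *representatives*. There are at most $L$ per group.

Order all representatives by size, breaking ties arbitrarily. Draw an arc from an earlier to a later one when they meet. Reachability is a partial order with no antichain of size $L+1$. By Dilworth's theorem [5], a finite partial order with this property is a union of $L$ chains. Each chain gives a ranking: list the documents of its members in order, skipping repeats, and then all other documents.

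Let $S$ belong to a chain. All earlier members of the chain lie on one directed path ending at $S$. A document in one of them but not in $S$ must be dropped along an arc of that path. By (9), the number of such documents is at most

$$2\delta\sum_{\substack{S'\text{ representative}\\|S'|\le|S|}}|S'|\ \le\ 2\delta L|S|\Big(2+\frac1\eta\Big)\ \le\ 4\eta|S|.$$

So $S$ lies within the top $(1+4\eta)|S|$ positions of its chain's ranking.

Any label $R$, of size $r$, meets a representative $S$ in its own group. By (9), they differ in $O(\eta)r$ documents. The ranking for the chain of $S$ thus has $O(\eta)r$ documents outside $R$ in its top $r$. By regularity, its AP is $1-O(\eta\ln(1/\eta))$. Interleaving the $L$ chain rankings reduces AP by a factor of at most $L$.

**(b)** Take documents $(l,i)$ with $l\le L$ and $i\le n$. Let $\mu$ be uniform on $L$ rankings, the $l$-th beginning with $(l,1),\dots,(l,n)$. Choose $l$ uniformly, choose $r\le n$ with probability $1/(rH_n)$, and let $R=\{(l,1),\dots,(l,r)\}$. Every label is ranked perfectly with probability $1/L\ge p$.

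For any ranking $\sigma$, the rearrangement inequality gives $\mathrm{AP}(\sigma,R)\le\frac1r\sum_{i\le r}i/\sigma(l,i)$. Using $\sum_{r\ge i}r^{-2}\le1/i+1/i^2$ and then the Cauchy–Schwarz inequality,

$$\mathbb E\,\mathrm{AP}\le\frac1{LH_n}\sum_{l,i}\frac{1+1/i}{\sigma(l,i)}\le\frac{H_{Ln}+2\sqrt L}{LH_n}.$$

This tends to $1/L$ as $n\to\infty$, and Lemma 1 gives (b). Since $p>1/(L+1)$, part (a) and Lemma 1 give the matching limit. ∎

### F. Proof of Proposition 2

Take $k=1$ for WTA and MRR. For $r\ge k$ and $\tau$ close enough to one, success means performance one.

For the lower bounds, a single draw from $\mu$ has expected performance at least $p$. For MRR, list the top documents of independent draws from $\mu$, skipping repeats. The expected reciprocal rank is at least

$$\sum_{j\ge1}\frac{p(1-p)^{j-1}}{j}=\frac{p\ln(1/p)}{1-p}.$$

Both bounds are continuous in $p$, so Lemma 1 applies.

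For the upper bounds, let $b=\lfloor r/k\rfloor$ and take $\lfloor b/p\rfloor$ disjoint blocks of $k$ documents. The label consists of $b$ uniformly chosen blocks and $r-bk$ uniformly chosen documents of a very long tail. Putting a uniformly chosen block first succeeds with probability at least $p$.

Each document is relevant with probability at most $p+o(1)$. WTA, Precision@$k$ and NDCG@$k$ are weighted averages of the relevance indicators of the top $k$ positions, so their expectation is at most $p+o(1)$ for every ranking. For MRR the label is a uniform $r$-subset of $\lfloor r/p\rfloor$ documents. The first relevant position converges in distribution to a geometric variable with parameter $p$, which gives the stated limit. ∎
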